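# Global Maximum of a Convex Function: A Short Proof of the Ernst–Théra Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra showed that a proper lower semi-continuous convex function on a real reflexive Banach space attains its supremum on every nonempty bounded closed convex subset of its domain exactly when its restriction to that domain is sequentially weakly continuous. This note gives a short proof. The main step, which as in their work is valid in every real normed space, is reduced to a single inequality involving one linear functional.

**Keywords:** Global maximum of a convex function, sequential weak continuity, closed convex hull

## 1. Introduction and notation

A convex function has the same supremum on a set $S$ as on its convex hull, and it attains this value on the hull only if it attains it on $S$ (Rockafellar [7, Theorem 32.2]). For lower semi-continuous functions, the first assertion extends to the closed convex hull. The second does not, even for a norm and a bounded closed set $S$ (see [4, Example 5]). The difficulty in constructing a closed convex set without a maximizer is thus to control the points added by the closure.

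Much of the work on convex maximization concerns conditions for recognizing a global maximizer, such as that of Hiriart-Urruty [3]; a survey is given in [1]. The question of existence was addressed by Ernst and Théra [2]. They proved that, for proper lower semi-continuous convex functions on a reflexive Banach space, attainment on all nonempty bounded closed convex subsets of the domain is equivalent to sequential weak continuity on the domain.

The substantial part of their theorem is the necessity of this continuity. From a discontinuity they obtain a weakly convergent sequence along which the function increases strictly to a finite limit, and they take its closed convex hull. To exclude a maximizer, they approximate it by convex combinations, prove that each coefficient tends to zero, and then determine the weak limit of the combinations by estimating their initial and tail parts separately.

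When the function is a norm, the same kind of set appears in the theory of farthest points. Rao [6] proved that every Banach space without the Schur property contains a bounded closed convex set with no element of largest norm. His method, as described in [4, Remarks 3 and 4], uses extreme points and Milman's theorem. Martín and Rao [4, Theorem 1 and Remark 3] gave another proof, by representing a point of the hull as the barycentre of a probability measure.

The aim here is to prove the theorem of [2] without representing the points of the hull at all. We keep the sequence and the set of Ernst and Théra, and replace the rest of their argument, relations (6)–(17) of [2], by the following observation. A linear functional separating a supposed maximizer from the weak limit is large at only finitely many terms of the sequence. At those terms the convex function is strictly below its supremum. Hence the functional plus a large multiple of the convex function separates the maximizer from the *whole* sequence, which is impossible. Adding such a multiple is the familiar penalty device of optimization, but we have not seen it used for this theorem. No coefficients, measures, extreme points or compactness arguments enter this part of the proof.

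Throughout, $X$ is a real normed space with dual $X^*$, and $\overline{\mathrm{co}}$ denotes the closed convex hull. We write $\Gamma_0(X)$ for the set of proper, convex, lower semi-continuous (*lsc*) functions $\Phi:X\to\mathbb R\cup\{+\infty\}$, and $\operatorname{Dom}\Phi=\{x:\Phi(x)<+\infty\}$. We use the following textbook facts (see [5]).

- The dual $X^*$ separates the points of $X$, and weakly convergent sequences are bounded.
- Closed convex sets are weakly closed. In particular, every $\Phi\in\Gamma_0(X)$ is weakly *lsc*.
- In a reflexive Banach space, every bounded sequence has a weakly convergent subsequence.

## 2. The main result

**Proposition 2.1** (Ernst and Théra [2]). *Let $X$ be a reflexive Banach space and let $\Phi\in\Gamma_0(X)$. Then $\Phi$ attains its supremum on every nonempty bounded closed convex subset of $\operatorname{Dom}\Phi$ if and only if its restriction to $\operatorname{Dom}\Phi$ is sequentially weakly continuous.*

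Sufficiency is the usual compactness argument. Given such a subset $C$, choose $y_n\in C$ with $\Phi(y_n)\to\sup_C\Phi$. A subsequence converges weakly to some $y\in C$, and sequential weak continuity gives $\Phi(y)=\sup_C\Phi$.

Necessity is contained in the next statement, which requires neither reflexivity nor completeness.

**Proposition 2.2** (Ernst and Théra [2]). *Let $X$ be a real normed space and let $\Phi\in\Gamma_0(X)$. If the restriction of $\Phi$ to $\operatorname{Dom}\Phi$ is not sequentially weakly continuous, then $\Phi$ fails to attain its supremum on some nonempty bounded closed convex set $C\subset\operatorname{Dom}\Phi$.*

**Proof of Proposition 2.2.** Take $x_n,\bar x\in\operatorname{Dom}\Phi$ with $x_n\to\bar x$ weakly and $\Phi(x_n)\not\to\Phi(\bar x)$. As $\Phi$ is weakly *lsc*, there is $\zeta>0$ such that $\Phi(x_n)\ge\Phi(\bar x)+\zeta$ along a subsequence. Passing to this subsequence and replacing $\Phi$ by $(\Phi(\bar x+\cdot)-\Phi(\bar x))/\zeta$, we may assume that
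$$\bar x=0,\qquad \Phi(0)=0,\qquad \Phi(x_n)\ge1\quad\forall n\ge1.$$

On the segment $[0,x_n]$ the function $\Phi$ is finite and convex, hence upper semi-continuous. Being also *lsc*, it is continuous there. The intermediate value theorem gives $p_n\in[0,x_n]$ with
$$\Phi(p_n)=1-\frac1n ,$$
and $p_n\to0$ weakly because $x_n\to0$ weakly. The set $C=\overline{\mathrm{co}}\,\{p_n:n\ge1\}$ is bounded and lies in the closed convex set $\{\Phi\le1\}$. Thus $C\subset\operatorname{Dom}\Phi$ and $\sup_C\Phi=1$.

Suppose that $\Phi(z)=1$ for some $z\in C$. Then $z\ne0$, so there is $f\in X^*$ with $f(z)=2$. Since $f(p_n)>1$ for only finitely many $n$, we can choose $k>0$ such that $f(p_n)\le1+k/n$ for all $n$. This says precisely that
$$f(p_n)+k\,\Phi(p_n)\le 1+k\qquad\forall n\ge1. \tag{1}$$
The function $f+k\Phi$ is convex and *lsc*, so (1) implies $f+k\Phi\le1+k$ on $C$. But its value at $z$ is $2+k$, a contradiction. $\square$

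## References

[1] M. Dür, R. Horst, M. Locatelli: Necessary and sufficient global optimality conditions for convex maximization revisited, J. Math. Anal. Appl. 217 (1998) 637–649.

[2] E. Ernst, M. Théra: Global maximum of a convex function: necessary and sufficient conditions, J. Convex Analysis 13 (2006) 687–694.

[3] J.-B. Hiriart-Urruty: From convex optimization to nonconvex optimization. Necessary and sufficient conditions for global optimality, in: Nonsmooth Optimization and Related Topics, F. H. Clarke, V. F. Demyanov, F. Giannessi (eds.), Plenum Press, New York (1989) 219–239.

[4] M. Martín, T. S. S. R. K. Rao: On remotality for convex sets in Banach spaces, J. Approx. Theory 162 (2010) 392–396; arXiv:0909.1992.

[5] R. E. Megginson: An Introduction to Banach Space Theory, Graduate Texts in Mathematics 183, Springer, New York (1998).

[6] T. S. S. R. K. Rao: Remark on a paper of Sababheh and Khalil, Numer. Funct. Anal. Optim. 30 (2009) 822–824.

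[7] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).
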